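# A SHORT PROOF OF THE CONVERGENCE RATE OF THE BOX-CONSTRAINED DIFFERENTIABLE PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Hu and Yang proved that, for a nonlinear complementarity problem with a uniform ξ-P-function, every solution of their box-constrained penalized equations lies within $\mathcal O(\rho^{p/\xi})$ of the exact solution, where $\rho$ is the penalty parameter and $p$ is the power. We prove this theorem by one chain of scalar inequalities. The proof needs neither an a priori bound on the penalized solutions nor an estimate of their infeasibility, and it gives an explicit constant. Under the same assumption, the chain also gives the rate $\mathcal O(\rho^{p/(\xi-1)})$ for this method, which is sharp for $\xi=2$, and the rate $\mathcal O(\rho^{p/\xi})$ for the $\ell_{\frac1p}$-penalty method.

**Key words.** nonlinear complementarity problem, differentiable penalty method, uniform ξ-P-function, convergence rate

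**AMS subject classifications.** 90C33, 65K15

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\in\mathbb R^n$ with

$$x\le 0,\qquad F(x)\le 0,\qquad x^TF(x)=0. \tag{1.1}$$

Its theory and applications are treated in [3]. We write $\mathcal J=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$.

Fix a power $p\ge1$ and a penalty parameter $\rho>0$. The $\ell_{\frac1p}$-penalty method approximates problem (1.1) by the equations

$$\rho F_i(x)+[x_i]_+^{1/p}=0,\qquad i\in\mathcal J. \tag{1.2}$$

The case $p=1$ goes back to Bensoussan and Lions [1], and larger powers were studied for linear problems in [8, 10]. Huang and Wang [4] obtained the rate $\mathcal O(\rho^{p/\xi})$ for continuous ξ-monotone functions. For a bounded NCP, Wang and Yang [9] obtained a higher rate under Lipschitz continuity and strong monotonicity.

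When $p>1$, the penalty term in (1.2) fails to be locally Lipschitz. Tian, Hu and Yang [6] therefore replaced (1.2) by a box-constrained system, recalled as (2.2) below, which is continuously differentiable whenever $F$ is. Their main result [6, Theorem 2.17] gives the rate $\mathcal O(\rho^{p/\xi})$ for this system when $F$ is a uniform ξ-P-function. Assumptions of this kind were later used for implicit complementarity problems [7] and second-order cone complementarity problems [5].

The proof in [6], which is the simplest earlier proof that we know, has three stages:

1. The ξ-P-property at the pair $(x^\rho,0)$ bounds the penalized solutions $x^\rho$ uniformly in $\rho$ [6, Lemma 2.15].
2. This bound gives $\|[F(x^\rho)]_+\|=\mathcal O(\rho^p)$ [6, Lemma 2.16].
3. A partition of $\mathcal J$ yields a sign inequality involving the exact solution $x^*$. This is combined with both lemmas and a second use of the ξ-P-property.

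In this paper, we remove the first two stages and the partition. The penalized equation alone bounds each product $(x_i^\rho-x_i^*)(F_i(x^\rho)-F_i(x^*))$ by $\rho^p|x_i^*|^{p+1}$, for an arbitrary function $F$. Since this bound does not involve $x^\rho$, a single use of the ξ-P-property completes the proof.

The underlying device is to compare with the exact solution and let the penalty term absorb the cross term, as in Young's inequality. It is familiar from penalty methods for variational inequalities; see, for example, Chouly and Hild [2] on contact problems. Our contribution is to observe that, applied coordinatewise to the system of [6], it makes the preliminary estimates unnecessary.

Section 2 contains the definitions and the whole proof of the theorem. Section 3 draws two further consequences from the same computation.

## 2. Box-Constrained Differentiable Penalty Method

We recall the assumption and the penalized system of [6], and then prove the convergence rate theorem.

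### 2.1. Uniform ξ-P-function

**Definition 2.1** ([6, Definition 2.5]). *Let $\xi>1$. We call $F:\mathbb R^n\to\mathbb R^n$ a uniform ξ-P-function with constant $\alpha>0$ if*

$$\alpha\|x-y\|^\xi\le\max_{i\in\mathcal J}\,(x_i-y_i)\big(F_i(x)-F_i(y)\big)\qquad\text{for all }x,y\in\mathbb R^n. \tag{2.1}$$

In [6] it is also assumed that $\xi\le2$ and that $F$ is continuously differentiable. We use neither restriction.

### 2.2. Box-Constrained Penalized Equations

The system introduced in [6, (2.3)] is

$$\rho\,x_iF_i(x)+[F_i(x)]_+^{1+\frac1p}=0,\qquad x_i\le0,\qquad i\in\mathcal J. \tag{2.2}$$

If $x^*$ solves problem (1.1), the numbers $x_i^*F_i(x^*)$ are nonnegative and sum to zero, so each of them vanishes. In particular, $x^*$ solves (2.2) for every $\rho>0$. The system can have other solutions, and the theorem below covers all of them.

### 2.3. Convergence Rate Analysis

The following is [6, Theorem 2.17], with an explicit constant.

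**Theorem 2.2.** *Let $F$ be a uniform ξ-P-function with constant $\alpha$, and let $x^*$ solve problem (1.1). Then, for every $\rho>0$ and every solution $x^\rho$ of system (2.2),*

$$\|x^*-x^\rho\|\le\widehat C\rho^{p/\xi},\qquad\text{where }\ \widehat C=\big(\|x^*\|_\infty^{p+1}/\alpha\big)^{1/\xi}.$$

*Proof.* Write $x=x^\rho$ and fix $i\in\mathcal J$. Define $s,t\ge0$ by $x_i^*=-s$ and $[F_i(x)]_+=(\rho t)^p$, so that (2.2) gives $x_iF_i(x)=-\rho^pt^{p+1}$. Since $x_i^*F_i(x^*)=0$ and $x_iF_i(x^*)\ge0$,

$$(x_i-x_i^*)\big(F_i(x)-F_i(x^*)\big)\ \le\ sF_i(x)+x_iF_i(x)\ \le\ \rho^p\,t^p(s-t)\ \le\ \rho^ps^{p+1}. \tag{2.3}$$

The last step holds because $t^p(s-t)$ is negative if $t>s$ and is at most $s^p\cdot s$ otherwise. Taking the maximum over $i$ and using (2.1), we obtain $\alpha\|x-x^*\|^\xi\le\rho^p\|x^*\|_\infty^{p+1}$. ∎

**Remark 2.1.** As in [6, Theorem 2.17], the solutions are given by hypothesis. The existence of $x^*$ is a separate statement [6, Proposition 2.12], which we do not use. Uniqueness follows from Theorem 2.2: any solution of (1.1) can serve as $x^\rho$ for all $\rho$, and we may let $\rho\to0$. Thus $\widehat C$ depends only on $F$, $\alpha$, $\xi$ and $p$. If $x^*=0$, then $x^\rho=0$, and any positive constant will do.

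**Remark 2.2.** The constant is no larger than the one found in [6]. Indeed, (2.1) at the pair $(x^*,0)$ gives

$$\alpha\|x^*\|^\xi\le\max_{i\in\mathcal J}\big(-x_i^*F_i(0)\big)\le\|x^*\|\,\|F(0)\|_\infty .$$

Hence $\widehat C\le(M_1^{p+1}/\alpha)^{1/\xi}$ with $M_1=(\|F(0)\|_\infty/\alpha)^{1/(\xi-1)}$. The constant in [6] is $(2\widetilde CM_1^{p+1}/\alpha)^{1/\xi}$, where $\widetilde C\ge1$ comes from comparing the two norms.

## 3. Further Convergence Rates

Nothing in this section is needed for Theorem 2.2.

### 3.1. A Sharper Exponent

Keeping the factor $s-t$ in (2.3) improves the rate. The resulting exponent is not stated for system (2.2) in [6], although it can also be read off from the last chain of inequalities in the proof of Theorem 2.17 there.

**Corollary 3.1.** *Under the assumptions of Theorem 2.2,*

$$\|x^*-x^\rho\|\le\big(\|x^*\|_\infty^{p}/\alpha\big)^{1/(\xi-1)}\rho^{p/(\xi-1)}.$$

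*Proof.* We may assume that $x=x^\rho\ne x^*$. Choose $i$ to maximize the left side of (2.3). Then

$$0<\alpha\|x-x^*\|^\xi\le\rho^pt^p(s-t),$$

so $0<t<s$. Hence $F_i(x)=(\rho t)^p$, and $x_iF_i(x)=-\rho^pt^{p+1}$ gives $x_i=-t$. Thus $s-t=x_i-x_i^*\le\|x-x^*\|$, while $t^p\le\|x^*\|_\infty^p$. Substituting these bounds and dividing by $\|x-x^*\|$ proves the claim. ∎

For $\xi=2$, neither the exponent nor the constant in Corollary 3.1 can be improved in general. We show this with the function of [6, Example 2.4].

**Example 3.1.** Let $n=1$ and $F(x)=x+1$, so that $\xi=2$, $\alpha=1$ and $x^*=-1$. The equation $\delta=\rho^p(1-\delta)^p$ has exactly one root $\delta_\rho$ in $(0,1)$, and $x^\rho=-1+\delta_\rho$ solves (2.2). Corollary 3.1 says that $\delta_\rho\le\rho^p$. Consequently $\delta_\rho/\rho^p=(1-\delta_\rho)^p\to1$ as $\rho\to0$.

**Remark 3.1.** A standard subdivision argument shows that (2.1), imposed on all of $\mathbb R^n$, forces $\xi\ge2$. Let $e_1$ be the first unit vector, and apply (2.1) to consecutive points among $\frac jNe_1$, $j=0,\dots,N$. Each increment of $F_1$ is at least $\alpha N^{1-\xi}$, so $F_1(e_1)-F_1(0)\ge\alpha N^{2-\xi}$ for every $N$.

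In the range $\xi\in(1,2]$ of [6], therefore, only $\xi=2$ occurs, and the sharp rate is $\mathcal O(\rho^p)$. Our proofs do not rely on this observation. They use (2.1) only at the pair $(x^\rho,x^*)$, where it can hold with any $\xi>1$.

### 3.2. The $\ell_{\frac1p}$-Penalty Method

Exchanging the roles of $x$ and $F(x)$ in the proof of Theorem 2.2 gives [6, Theorem 2.18], whose proof is omitted in that paper.

**Theorem 3.2.** *Let $F$ be a uniform ξ-P-function with constant $\alpha$, and let $x^*$ solve problem (1.1). Then, for every $\rho>0$ and every solution $x^\rho$ of system (1.2),*

$$\|x^*-x^\rho\|\le\big(\|F(x^*)\|_\infty^{p+1}/\alpha\big)^{1/\xi}\rho^{p/\xi}.$$

*Proof.* Write $x=x^\rho$, fix $i\in\mathcal J$, and put $s=-F_i(x^*)\ge0$ and $t=-F_i(x)$. By (1.2), we have $t\ge0$ and $[x_i]_+=(\rho t)^p$. Hence $x_iF_i(x)=-\rho^pt^{p+1}$, both sides being zero when $t=0$. Since $x_i^*F_i(x^*)=0$ and $x_i^*F_i(x)\ge0$,

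$$(x_i-x_i^*)\big(F_i(x)-F_i(x^*)\big)\le sx_i+x_iF_i(x)\le\rho^pt^p(s-t)\le\rho^ps^{p+1}.$$

Take the maximum over $i$ and apply (2.1). ∎
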